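# Learning Theory of Online Singular Value Thresholding for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a finite-sample analysis of the singular value thresholding algorithm when the entries of a low-rank matrix arrive as a noisy stream and each observation is used once. The algorithm starts from zero and has no rank constraint, projection or restart. For a $\mu$-incoherent $n_1\times n_2$ matrix of rank $r$, we show that it tolerates step sizes of order $\min\{n_1,n_2\}/(\mu r)$ and learns the matrix from about $\mu r(n_1+n_2)$ samples, up to powers of the condition number and logarithmic factors. With high probability, every iterate has rank at most $r$. Without noise, the iterates converge linearly. With noise of variance $\sigma^2$, the average of the iterates after $N$ samples has mean squared error at most $(1+o(1))\sigma^2r(n_1+n_2-r)/N$ per entry, which is the Cramér–Rao bound with its exact constant. The proofs treat thresholding as multiplication by a predictable contraction, and compare the algorithm with copies in which one row or column is resampled.

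**Keywords:** matrix completion, singular value thresholding, online mirror descent, learning theory, matrix martingale

**AMS Subject Classifications:** 68Q32, 93E35, 15A83

## 1 Introduction

In applications such as recommender systems, the entries of a low-rank matrix $M\in\mathbb R^{n_1\times n_2}$ are revealed sequentially and with errors. We model the observations as
$$b_t=M_{i_tj_t}+\varepsilon_t,\qquad t\in\mathbb N,$$
where the triples $(i_t,j_t,\varepsilon_t)$ are independent and identically distributed, $(i_t,j_t)$ is uniform over all positions, and
$$\mathbb E[\varepsilon_t\mid i_t,j_t]=0,\qquad \mathbb E[\varepsilon_t^2\mid i_t,j_t]\le\sigma^2,\qquad|\varepsilon_t|\le\bar\varepsilon .$$
Fix $m\in\mathbb N$ and let $\mathcal B_k=\{(k-1)m+1,\dots,km\}$. The online form of the singular value thresholding (SVT) algorithm of Cai, Candès and Shen [3] starts from $X^1=Y^1=0$ and computes
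$$\begin{cases}Y^{k+1}=Y^k+\delta\sum_{t\in\mathcal B_k}\big(b_t-X^k_{i_tj_t}\big)e_{i_t}e_{j_t}^*,\\ X^{k+1}=\mathcal D_\tau(Y^{k+1}).\end{cases}\tag{1}$$
Here $\delta>0$ is the step size, and $\mathcal D_\tau$ replaces each singular value $s$ of its argument by $(s-\tau)_+$. The basic case is $m=1$, where one entry is processed at a time.

Lei and Zhou [12] viewed SVT on a fixed data set as mirror descent with the non-differentiable mirror map $\Psi(X)=\tau\|X\|_*+\frac12\|X\|_F^2$, and characterized its convergence through the step sizes. They pointed to the online setting and asked for a learning theory of SVT with noise. General results on online mirror descent and sparse Kaczmarz methods are given in [11, 13, 17], and early stopping of SVT is studied in [15].

These analyses rest on the global smoothness of the conjugate $\Psi^*$, so they only account for steps $\delta=O(1)$. With such steps, (1) needs on the order of $n_1n_2$ observations, as many as there are entries. They therefore do not tell us whether (1) can complete a matrix from a small fraction of its entries, or whether its iterates have low rank.

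In this paper, we answer both questions affirmatively. Write $n=n_1+n_2$. Up to powers of the condition number and logarithmic factors, $\mu rn$ samples suffice for (1), and the rank of the iterates never exceeds that of $M$. The order $\mu rn\log n$ is necessary for any method [5]. In the same regime we prove that averaging the iterates attains the Cramér–Rao bound of the model in which the rank is known. Thus the shrinkage and the single pass cost nothing to first order.

The closest results concern other algorithms. Jin, Kakade and Netrapalli [9] proved linear convergence of a factorized stochastic gradient method for noiseless online completion. It starts from a spectral estimate computed offline from a number of samples quadratic in $r$. The multistage mirror descent of [10] truncates the rank between stages, and its bounds are suited to dense measurements. For noisy completion, the exact constant was obtained in [6] by a debiased batch estimator, with a sample size at least quadratic in $r$. To our knowledge, this constant has not previously been obtained with a sample size linear in $r$ up to logarithms, even for batch estimators. For exact recovery from a stored sample, optimal and near-optimal sample sizes are known [4, 19], and we do not improve on those.

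Our analysis has two main ideas. The first is that $\mathcal D_\tau(Y)=YH$ for a matrix $0\preceq H\preceq I$. The nonlinear feedback in (1) therefore only contracts the accumulated sampling error, which obeys a matrix martingale inequality. This inequality is useful as long as the iterates stay incoherent, which the algorithm does not enforce. The second idea is to prove incoherence through an exponential spectral weight of $Y^k$, which is stable under perturbations without any gap between singular values.

The comparison with resampled copies adapts the leave-one-out method of [7, 14]. The averaging argument follows Polyak and Juditsky [16]. Building a dual variable from fresh samples is also the principle of the golfing scheme [8].

## 2 Main Results

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. Let $n_1,n_2\ge2$, and let $M=U\Sigma V^*$ have singular values $\sigma_1(M)\ge\dots\ge\sigma_r(M)>0$. The **incoherence** of $M$ is the smallest $\mu\geq 1$ with
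$$\|U\|_{2,\infty}^2\le\mu r/n_1,\qquad\|V\|_{2,\infty}^2\le\mu r/n_2 .$$
Throughout the paper we assume $\tau\ge\|M\|$ and put
$$\kappa=\frac{\tau}{\sigma_r(M)},\qquad \nu=\max\Big\{\frac{\mu r}{\min\{n_1,n_2\}},\ \frac{n\sigma^2}{\tau^2},\ \frac{\bar\varepsilon}{\tau}\Big\},\qquad\eta=\frac{m\delta}{n_1n_2}.$$
When $\tau$ is of the order of $\|M\|$, $\kappa$ is of the order of the condition number. We also assume $\eta\le1/2$. For $m=1$ this follows from the step size conditions below.

Our first main result describes the whole trajectory. It needs no lower bound on the singular values of $M$.

**Theorem 1.** *There is an absolute constant $c\in(0,1/6]$ with the following property. Let $K\in\mathbb N$, $N=mK$ and $T=\eta K$. Suppose that $L$ satisfies*
$$T\ge L\ge\log(nN)\qquad\text{and}\qquad\delta\nu T^3L^2\le c.\tag{2}$$
*Let $\Omega$ be the event that the following statements hold for all $k\le K+1$. Then $\mathbb P(\Omega)\ge1-e^{-L}$.*

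*(a) $\operatorname{rank}X^k\le\#\{i\le r:\eta(k-1)\sigma_i(M)>\tau/2\}\le r$.*

*(b) $\max\{\|(I-UU^*)Y^k\|,\|Y^k(I-VV^*)\|\}\le\tau/(2T)$.*

*(c) The matrices of left and right singular vectors of $X^k$ belonging to positive singular values have squared row norms at most $100\nu$.*

Since $\delta=Tn_1n_2/N$, the second condition in (2) is the sample size condition
$$N\ge c^{-1}\nu n_1n_2T^4L^2 .\tag{3}$$
The first term in $\nu$ contributes at most $\mu rn$ to $\nu n_1n_2$. Part (a) also shows why long steps are needed: the rank cannot reach $r$ before $\kappa n_1n_2/(2\delta)$ samples have been used.

Our second main result gives global linear convergence for exact data.

**Theorem 2.** *There is an absolute constant $c'>0$ with the following property. Let $\sigma=\bar\varepsilon=0$, $L\ge\log(n\kappa)$ and*
$$e^{-L}\le\delta\le\frac{c'}{\nu\kappa^3L^5}.$$
*Then, with probability at least $1-2e^{-L}$, for all $k\in\mathbb N$ we have $\operatorname{rank}X^k\le r$ and*
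$$\|X^{k+1}-M\|_F^2\le4r\tau^2\exp\Big(L-\frac{\delta\,km}{6\kappa n_1n_2}\Big).$$

Take $L$ to be a large multiple of $\log(n\kappa)$ and $\delta$ as large as allowed. Then $\|X^k-M\|_F\le\epsilon\tau$ after
$$O\big(\mu rn\,\kappa^4L^5(L+\log(1/\epsilon))\big)$$
samples.

Our third main result gives learning rates for noisy data.

**Theorem 3.** *Let $\sigma>0$. Under the assumptions of Theorem 1 the following statements hold.*

*(a) For every $k\le K$,*
$$\mathbb E\big[\|X^{k+1}-M\|_F^2\mathbf 1_\Omega\big]\le4r\tau^2e^{-\eta k/(6\kappa)}+6\kappa\delta\sigma^2r(n-r).$$

*(b) Let $K_0=\alpha K$ be an integer, where $0<\alpha\le1/2$ and $\alpha T\ge6\kappa\max\{1,\log(N\tau^2/\sigma^2)\}$. Then $\bar X=\frac1{K-K_0}\sum_{k=K_0+1}^KX^k$ satisfies*
$$\frac{\mathbb E\big[\|\bar X-M\|_F^2\mathbf 1_\Omega\big]}{n_1n_2}\le\frac{\big(1+10\sqrt{\kappa/T}\big)^2}{1-\alpha}\cdot\frac{\sigma^2r(n-r)}{N}.\tag{4}$$

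To read (4), take $L\ge\max\{\log(nN),\log(N\tau^2/\sigma^2)\}$ and $T=6\kappa L/\alpha$. The first factor is then $1+O(\alpha+\sqrt{\alpha/L})$. If $\bar\varepsilon/\sigma$ is at most a power of $L$, then up to powers of $L/\alpha$ condition (3) becomes
$$N\gtrsim\kappa^4\mu rn\qquad\text{and}\qquad\sigma_r(M)\gtrsim\kappa\,\sigma\sqrt{n\,n_1n_2/N}.$$
The second requirement compares $\sigma_r(M)$ with the spectral norm of the rescaled noise, and contains no factor of $r$ or $\mu$. Clipping the entries of $\bar X$ to $[-\tau,\tau]$ removes the indicator from (4), at the cost of an additional term $4\tau^2e^{-L}$.

Gaussian noise of variance $\sigma^2$ is covered by taking $\bar\varepsilon=2\sigma\sqrt L$. Indeed, with probability at least $1-e^{-L}$ all $N$ errors agree with their symmetric truncations at this level. For such noise, the Fisher information of one sample is $(\sigma^2n_1n_2)^{-1}$ times the identity on the tangent space of the rank $r$ matrices, which has dimension $r(n-r)$. So the last factor in (4) is exactly the Cramér–Rao bound.

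We do not claim that the powers of $\kappa$ and $L$ are optimal. Each iteration requires a partial singular value decomposition, of rank at most $r$, of a matrix with at most $N$ nonzero entries. With $m=\lfloor n_1n_2/(2\delta)\rfloor$ only $O(T)$ decompositions are needed.

Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4.

## 3 Low Rank of the Iterates

In this section we assume (2). The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$ that does not depend on $c$.

All our concentration estimates come from the following variant of the matrix martingale inequalities in [1, 18]. It allows contractions between the increments and is proved in the appendix.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be $q_1\times q_2$ random matrices adapted to a filtration $\{\mathcal F_t\}$, with $\|\xi_t\|\le R$. Write $\mathbb E_{t}=\mathbb E[\,\cdot\mid\mathcal F_{t}]$ and let $Q,x>0$. Each of the following conclusions holds with probability at least $1-(q_1+q_2)e^{-x}$.*

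*(a) Suppose that $\mathbb E_{t-1}\xi_t=0$ and $\sum_t\max\{\|\mathbb E_{t-1}\xi_t\xi_t^*\|,\|\mathbb E_{t-1}\xi_t^*\xi_t\|\}\le Q$. Let $B_0=0$ and $B_t=B_{t-1}J_t+\xi_t$, where $J_t$ is $\mathcal F_{t-1}$-measurable and $\|J_t\|\le1$. Then $\max_t\|B_t\|\le2\sqrt{Qx}+Rx$.*

*(b) Suppose that $\xi_t\succeq0$ and $\sum_t\|\mathbb E_{t-1}\xi_t\|\le Q$. Then $\|\sum_t\xi_t\|\le2Q+2Rx$.*

By scaling we may take $\tau=1$. For the rest of this section we replace each $n_1\times n_2$ matrix $Y$ by its symmetric dilation $\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$, keeping the same letter. Put $P=\operatorname{diag}(UU^*,VV^*)$ and $P^\perp=I-P$. Then $M=PMP$, $\|M\|\le1$ and $\|P\|_{2,\infty}\le\sqrt\nu$.

Define
$$h(x)=(1-1/|x|)_+,\qquad\varphi(x)=xh(x),\qquad g(x)=\exp\big(-2L(1-|x|)_+\big),$$
with $h(0)=0$. Then $X^k=\varphi(Y^k)$. Let $H^k=h(Y^k)$, and call $G^k=g(Y^k)$ the **spectral weight**. Both lie between $0$ and $I$. Since $g=1$ wherever $h\ne0$,
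$$X^k=Y^kH^k=G^kX^kG^k,\qquad H^k=G^kH^k.\tag{5}$$

**Lemma 5.** *Let $Y,Y',F$ be symmetric, and put $D=\varphi(Y)-\varphi(Y')$, $G=g(Y)$ and $G'=g(Y')$. Then the following statements hold.*

*(a) $\|D\|_F^2\le\langle D,Y-Y'\rangle$.*

*(b) $|\langle D,F\rangle|\le\|D\|_F(\|FG\|_F+\|FG'\|_F)$.*

*(c) $\|G-G'\|_F\le L\big(\|(Y-Y')G\|_F+\|(Y-Y')G'\|_F\big)$.*

*(d) $\|w^*G\|\le2\|w^*YG\|+e^{-L}\|w\|$ for every vector $w$.*

*Proof.* Let $(\lambda_a,y_a)$ and $(\lambda'_b,y'_b)$ be orthonormal eigensystems of $Y$ and $Y'$. For every function $f$,
$$y_a^*\big(f(Y)-f(Y')\big)y_b'=\big(f(\lambda_a)-f(\lambda_b')\big)\,y_a^*y_b'.\tag{6}$$
We compute inner products in the orthonormal basis $\{y_a(y_b')^*\}$.

Part (a) holds because the divided differences of $\varphi$ lie in $[0,1]$. A coefficient of $D$ vanishes unless $g(\lambda_a)=1$ or $g(\lambda'_b)=1$, so the Cauchy–Schwarz inequality gives (b). The function $\log g$ is $2L$-Lipschitz, and the logarithmic mean is at most the arithmetic mean. Hence
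$$|g(x)-g(y)|\le L|x-y|\,(g(x)+g(y)),$$
which gives (c). Part (d) follows from $g(x)^2\le4x^2g(x)^2+e^{-2L}$. □

We next separate the drift of (1) from its sampling error. Put $p=1/(n_1n_2)$, so that $\eta=m\delta p$ and $T=N\delta p$. Identify the position of sample $t$ with the pair $\omega_t=\{i_t,n_1+j_t\}$. Let $E_t$ be the dilation of $e_{i_t}e_{j_t}^*$, and let $Z(\omega_t)$ denote the entry of a symmetric matrix $Z$ at this position. For $t\in\mathcal B_k$ put
$$\Delta^k=X^k-M,\qquad\rho_t=\varepsilon_t-\Delta^k(\omega_t),\qquad\xi_t=\delta\rho_tE_t+\delta p\Delta^k .$$
The $\xi_t$ are martingale differences, and
$$Y^k=A^k+\Xi^k,\qquad A^k=-\eta\sum_{j<k}\Delta^j,\qquad\Xi^k=\sum_{t\le(k-1)m}\xi_t .\tag{7}$$

By (5), the iteration also reads $Y^{k+1}=Y^k(I-\eta H^k)+\eta M+\sum_{t\in\mathcal B_k}\xi_t$. Starting from $R^1=B^1=0$, define
$$R^{k+1}=R^k(I-\eta H^k)+\eta I,\qquad B^{k+1}=B^k(I-\eta H^k)+\sum_{t\in\mathcal B_k}\xi_t .$$
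This gives a second decomposition,
$$Y^k=MR^k+B^k,\qquad\|R^k\|\le\eta(k-1),\qquad P^\perp Y^k=P^\perp B^k.\tag{8}$$

Our aim is to show that $\|B^k\|\lesssim\beta$, where $\beta=\sqrt{\delta\nu TL}$. From (2), $\nu\ge1/\min\{n_1,n_2\}$ and $\beta^2=T^2L\nu n_1n_2/N\ge1/N$ we get
$$\beta\big(T+L\sqrt T\big)\le2\sqrt c\le1,\qquad\delta\nu L\le\beta^2\le\beta,\qquad e^{-L}\le\min\{\beta,\sqrt\nu\}.\tag{9}$$

We call a run of the algorithm **flat** at step $k$ if $\|Y^k\|\le3$ and $\|G^k\|_{2,\infty}\le10\sqrt\nu$. In that case (5) and $M=PMP$ give
$$\|\Delta^k\|_{2,\infty}\lesssim\sqrt\nu,\qquad\max_{i,j}|\Delta^k_{ij}|\lesssim\nu,\qquad|\rho_t|\lesssim\nu\quad(t\in\mathcal B_k).\tag{10}$$

To prove flatness, we introduce an auxiliary run for each $l\in\{1,\dots,n\}$. Run $l$ uses the original sample $(\omega_t,\varepsilon_t)$ when $l\notin\omega_t$. When $l\in\omega_t$, it uses an independent draw from the law of a sample conditioned on containing $l$. Its matrices carry the subscript $l$. We shall use two properties of this construction.

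- The original run and run $l$ form an exchangeable pair.
- Let $\mathcal G_l$ be generated by all samples of run $l$. It determines the set $\{t\le N:l\in\omega_t\}$ and the original samples outside this set. Given $\mathcal G_l$, the remaining original samples are independent, each with the conditioned law.

For $l\in\omega_t$, write $\omega_t=\{l,o(t,l)\}$. Under the conditioned law, $o(t,l)$ is uniform on $d_l$ indices, where $d_l\in\{n_1,n_2\}$ and so $1/d_l\le\nu$. Put
$$N_l=\#\{t\le N:l\in\omega_t\},\qquad C_l=\sum_{t\le N:\,l\in\omega_t}e_{o(t,l)}e_{o(t,l)}^* .$$

When $l$ is fixed, we abbreviate
$$D^k=X^k-X_l^k,\qquad Z^k=A^k-A^k_l,\qquad F^k=\Xi^k-\Xi_l^k,$$
and let $\Pi$ be the map that sets row $l$ and column $l$ of a matrix to zero. The two runs share all samples that avoid $l$. Therefore
$$\Pi(F^k)=\sum_{j<k}\sum_{t\in\mathcal B_j}\delta\big[p\,\Pi(D^j)-a_tE_t\big]=-\Pi(Z^k)-S^k,\tag{11}$$
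where $a_t=\Pi(D^j)(\omega_t)$ for $t\in\mathcal B_j$, and $S^k=\delta\sum_{t\le(k-1)m}a_tE_t$.

The induction will control the quantities
$$u_k=\sqrt\nu+\max\Big\{\|G^k\|_{2,\infty},\max_l\|G_l^k\|_{2,\infty}\Big\}+\max_l\|G^k-G_l^k\|_F,$$
$$v_k=\max_l\Big\{\|(\Xi^k-\Xi^k_l)G^k\|_F+\|(\Xi^k-\Xi_l^k)G_l^k\|_F\Big\}.$$
Step $k$ is called **good** if $\|Y^k\|\le3$ in all $n+1$ runs and
$$u_k\le10\sqrt\nu,\qquad v_k\le\frac{\sqrt\nu}{L\sqrt T}.$$
All runs are flat at a good step. The next lemma uses the monotonicity of thresholding to keep the runs close to each other.

**Lemma 6.** *If $k\le K+1$ and the steps $1,\dots,k-1$ are good, then for every $l$*
$$\|Z^k\|_F^2+\frac\eta2\sum_{j<k}\|D^j\|_F^2\le\frac{\nu}{L^2}.$$

*Proof.* We have $Y^j-Y_l^j=Z^j+F^j$. Parts (a) and (b) of Lemma 5 give $\langle D^j,Z^j\rangle\ge\|D^j\|_F^2-v_j\|D^j\|_F$. Since $Z^{j+1}=Z^j-\eta D^j$ and $\eta\le1/2$,
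$$\|Z^{j+1}\|_F^2-\|Z^j\|_F^2\le-\tfrac32\eta\|D^j\|_F^2+2\eta v_j\|D^j\|_F\le-\tfrac12\eta\|D^j\|_F^2+\eta v_j^2 .$$
Summing over $j<k$ proves the claim. □

We now collect the probabilistic estimates. They assume nothing about step $k$ itself, which is what allows the induction to close.

**Lemma 7.** *With probability at least $1-e^{-L}$, the following statements hold for every $l$ and every $k\le K+1$ such that the steps $1,\dots,k-1$ are good.*

*(a) $\|\Xi^k\|+\|B^k\|\lesssim\beta$ in each of the $n+1$ runs.*

*(b) $\|e_l^*\Xi^kG_l^k\|+\|e_l^*\Xi_l^kG^k\|\lesssim\beta u_k$.*

*(c) $\delta\|C_l\|\lesssim T+\delta L$ and $\delta\|C_l^{1/2}P^\perp G_l^k\|^2\lesssim T\|P^\perp G_l^k\|^2+\delta Lu_k^2$.*

*(d) $\|\Pi(F^k)P\|_F\lesssim\beta\sqrt\nu$ and $\delta\sum_{t\le(k-1)m}a_t^2\lesssim\nu/L^2$.*

*Proof.* We apply Lemma 4 at most $O(n^2N)$ times, with $q_1+q_2=O(n^2)$. Taking $x$ to be a large absolute multiple of $L$ makes the total failure probability at most $e^{-L}$.

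In (a) and (b), we multiply the increments from batch $j$ by the indicator that their own run is flat at step $j$. In (d), we multiply them by the indicator that the steps $1,\dots,j$ are good, and use the joint filtration of all runs. These factors are predictable and do not change the sums in the statement, so we omit them from the notation.

(a) By (10), $\|\xi_t\|\lesssim\delta\nu$. The matrix $E_t^2$ is diagonal, with ones at the two indices in $\omega_t$. Hence, for $t\in\mathcal B_j$,
$$\mathbb E_{t-1}\xi_t^2\preceq\delta^2\,\mathbb E_{t-1}[\rho_t^2E_t^2]\preceq\delta^2p\big(\|\Delta^j\|_{2,\infty}^2+n\sigma^2\big)I .$$
So Lemma 4 (a) applies with $Q\lesssim\delta\nu T$. For $\Xi^k$ take $J_t=I$. For $B^k$ take $J_t=I-\eta H^j$ at the first index of $\mathcal B_j$, and $J_t=I$ otherwise. In both cases the bound is $O(\beta+\delta\nu L)=O(\beta)$. The auxiliary runs have the same law as the original one.

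(b) Lemma 4 (b) gives $N_l\lesssim Npd_l+L$, and therefore
$$\delta N_l/d_l\lesssim T+\delta\nu L\lesssim T.\tag{12}$$
For $t\in\mathcal B_j$, split $e_l^*\xi_t=\zeta_t+\zeta_t'$, where
$$\zeta_t=\delta\mathbf 1_{\{l\in\omega_t\}}\Big(\rho_te_{o(t,l)}^*+\frac{e_l^*\Delta^j}{d_l}\Big),\qquad\zeta_t'=\delta\Big(p-\frac{\mathbf 1_{\{l\in\omega_t\}}}{d_l}\Big)e_l^*\Delta^j .$$

Since $\mathbb P(l\in\omega_t)=pd_l$, the $\zeta'_t$ are martingale differences in the original filtration. They satisfy $\|\zeta_t'\|\lesssim\delta\nu^{3/2}$ and $\mathbb E_{t-1}\|\zeta'_t\|^2\lesssim\delta^2p\nu/d_l\le\delta^2p\nu^2$. By Lemma 4 (a), their partial sums have norm $O(\beta\sqrt\nu)$.

For the other part, fix $k$ and condition on $\mathcal G_l$. Then $\Gamma=G_l^k$ and $N_l$ are fixed, and the vectors $\zeta_t\Gamma$ are martingale differences as the original samples are revealed in order. Their norms are $O(\delta\nu\|\Gamma\|_{2,\infty})$. They vanish unless $l\in\omega_t$, and in that case their conditional second moment is at most
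$$\delta^2\|\Gamma\|_{2,\infty}^2\big(\|e_l^*\Delta^j\|^2/d_l+\sigma^2\big)\lesssim\delta^2\|\Gamma\|_{2,\infty}^2\,\nu/d_l .$$
Lemma 4 (a) and (12) bound their partial sums by $O(\beta\|\Gamma\|_{2,\infty})$. As $\|\Gamma\|\le1$, the two parts together give
$$\|e_l^*\Xi^kG_l^k\|\lesssim\beta\big(\sqrt\nu+\|G_l^k\|_{2,\infty}\big).$$
Exchanging the two runs bounds the second term in (b).

(c) The matrix $C_l$ is diagonal, and each nonzero entry counts the visits to one position. Lemma 4 (b) gives $\|C_l\|\lesssim Np+L$, which is the first claim.

For the second, condition on $\mathcal G_l$ and put $\Gamma=P^\perp G_l^k$. Then $\Gamma^*C_l\Gamma$ is a sum of $N_l$ independent positive semidefinite matrices. Each has norm at most $\|\Gamma\|_{2,\infty}^2$, and its mean has norm at most $\|\Gamma\|^2/d_l$. Now apply Lemma 4 (b), (12) and $\|\Gamma\|_{2,\infty}\le\|G^k_l\|_{2,\infty}+\sqrt\nu\le u_k$.

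(d) By (10), $|a_t|\lesssim\nu$. By Lemma 6,
$$\delta\sum_t\mathbb E_{t-1}a_t^2\le\eta\sum_j\|D^j\|_F^2\le2\nu/L^2.\tag{13}$$
Lemma 4 (b) and (9) now give $\delta\sum_ta_t^2\lesssim\nu/L^2+\delta\nu^2L\lesssim\nu/L^2$.

The summands in (11) are martingale differences. Multiply them by $P$ and regard them as vectors of length $n^2$. Since $\|E_tP\|_F^2\le2\nu$, (13) shows that Lemma 4 (a) applies with $R\lesssim\delta\nu^{3/2}$ and $Q\lesssim\delta\nu^2$. This gives the bound $O(\beta\sqrt\nu)$. □

**Proposition 8.** *If $c$ is small enough, then on the event of Lemma 7 every step $k\le K+1$ is good.*

*Proof.* Assume that all steps before $k$ are good, which is vacuous for $k=1$. Then the conclusions of Lemma 7 hold at every step $j\le k$.

We first bound $\|Y^k\|$. By (7),
$$A^{j+1}=(1-\eta)A^j+\eta\big(Y^j-X^j+M-\Xi^j\big),\qquad\|Y^j-X^j\|\le1 .$$
Thus $\|Y^k\|\le2+2\max_{j\le k}\|\Xi^j\|\le3$ in every run. Also, (8), (9) and Lemmas 5 (d) and 7 (a) show that, in every run,
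$$\|P^\perp G^k\|\le2\|B^k\|+e^{-L}\lesssim\beta .\tag{14}$$

Next we bound $v_k$ in terms of $u_k$. Fix $l$, let $\Gamma$ be either $G^k$ or $G_l^k$, and put $w=F^ke_l$. The diagonal of $F^k$ is zero, so $F^k=e_lw^*+we_l^*+\Pi(F^k)$. Writing $\Gamma=P\Gamma+P^\perp\Gamma$ in the last term and using (11), we obtain
$$\|F^k\Gamma\|_F\le\|w^*\Gamma\|+\|w\|\,u_k+\|\Pi(F^k)P\|_F+\|Z^k\|_F\|P^\perp\Gamma\|+\|S^kP^\perp\Gamma\|_F.\tag{15}$$

By Lemma 7 (a), exchanging $G^k$ and $G_l^k$ in either term of Lemma 7 (b) changes that term by $O(\beta u_k)$. Hence
$$\|e_l^*\Xi^k\Gamma\|+\|e_l^*\Xi_l^k\Gamma\|\lesssim\beta u_k .\tag{16}$$
Together with Lemma 6, Lemma 7 (a), (d) and (14), this shows that the first four terms in (15) are $O(\beta u_k)$.

For the last term, row $i$ of $S^kP^\perp\Gamma$ equals $\delta\sum a_te_{o(t,i)}^*P^\perp\Gamma$, where the sum is over $t\le(k-1)m$ with $i\in\omega_t$. Its squared norm is at most $\delta^2\|C_i^{1/2}P^\perp\Gamma\|^2\sum a_t^2$. Each sample belongs to two rows, so Lemma 7 (d) gives
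$$\|S^kP^\perp\Gamma\|_F\lesssim\frac{\sqrt\nu}{L}\max_i\sqrt\delta\,\|C_i^{1/2}P^\perp\Gamma\| .$$
For each $i$ we compare $\Gamma$ with $G_i^k$. By (14) and the definition of $u_k$, we have $\|P^\perp(\Gamma-G_i^k)\|\lesssim\min\{\beta,u_k\}$. The two bounds in Lemma 7 (c) then yield
$$\sqrt\delta\,\|C_i^{1/2}P^\perp\Gamma\|\lesssim\sqrt T\beta+\sqrt{\delta L}\,u_k+\sqrt{T+\delta L}\,\min\{\beta,u_k\}\lesssim\sqrt T\beta+\sqrt{\delta L}\,u_k .$$
Since $\sqrt{\delta\nu L}\le\beta$, we conclude that
$$v_k\lesssim\beta u_k+\beta\sqrt{T\nu}/L .\tag{17}$$

We now bound $u_k$. Estimate (16) holds equally at each step $j\le k$. So for every $i$,
$$\|e_i^*P^\perp\Xi^jG^j\|\le\|e_i^*\Xi^jG^j\|+\sqrt\nu\,\|\Xi^j\|\lesssim\beta u_j .$$
By (5), (7) and $P^\perp M=0$,
$$P^\perp A^{j+1}=P^\perp A^j(I-\eta H^j)-\eta P^\perp\Xi^jG^jH^j .$$
Both $I-\eta H^j$ and $H^j$ are contractions, so $\|e_i^*P^\perp A^k\|\lesssim T\beta\sqrt\nu$. Apply Lemma 5 (d) to the vector $P^\perp e_i$ and use $\|Pe_i\|\le\sqrt\nu$. This gives
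$$\|G^k\|_{2,\infty}\le2\sqrt\nu+O\big(T\beta\sqrt\nu+\beta u_k\big).$$
Lemmas 5 (c) and 6 give
$$\|G^k-G_l^k\|_F\le L\big(2\|Z^k\|_F+v_k\big)\le2\sqrt\nu+Lv_k .$$
Finally, $\|G_l^k\|_{2,\infty}\le\|G^k\|_{2,\infty}+\|G^k-G_l^k\|_F$. Combining these three bounds with (17), we find
$$u_k\le7\sqrt\nu+O\big(T\beta\sqrt\nu+L\beta u_k\big).$$

By (9), this implies $u_k\le10\sqrt\nu$ when $c$ is small. Substituting into (17) gives
$$\frac{L\sqrt T}{\sqrt\nu}\,v_k\lesssim\beta\big(L\sqrt T+T\big)\le2\sqrt c .$$
The left side is at most $1$ when $c$ is small. Hence step $k$ is good. □

*Proof of Theorem 1.* We work on the event of Lemma 7. Proposition 8, Lemma 7 (a) and (9) give $\|B^k\|\le1/(2T)\le1/2$ for all $k\le K+1$, provided that $c$ is small.

Part (b) follows from $P^\perp Y^k=P^\perp B^k$. Dilation repeats each positive singular value twice, so (8) and Weyl's inequality show that the original matrices satisfy
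$$\sigma_i(Y^k)\le\eta(k-1)\sigma_i(M)+1/2,$$
with $\sigma_i(M)=0$ for $i>r$. This proves (a). The orthogonal projection onto the range of the dilated $X^k$ is at most $(G^k)^2$, so flatness proves (c). □

## 4 Rates of Convergence

We return to $n_1\times n_2$ matrices and a general threshold $\tau$. The symbols $\Delta^k$ and $\xi_t$ now denote the undilated matrices.

Let $\mathcal P^\perp(Y)=(I-UU^*)Y(I-VV^*)$ and $\mathcal P(Y)=Y-\mathcal P^\perp(Y)$. Then $\mathcal P$ is the orthogonal projection onto the tangent space at $M$, and
$$\|\mathcal P(e_ie_j^*)\|_F^2\le2\nu,\qquad\sum_{i,j}\|\mathcal P(e_ie_j^*)\|_F^2=r(n-r).\tag{18}$$
As in [3, 12], we measure progress in the dual variable. Put
$$W^k=\mathcal P(Y^k)-M-\tau UV^*,\qquad s^2=\delta\sigma^2r(n-r).$$
Then $\|W^1\|_F^2\le4r\tau^2$. While $\|\mathcal P^\perp(Y^k)\|\le\tau$, the number $\|W^k\|_F$ is the distance from $Y^k$ to $\partial\Psi(M)$. Only the tangential part of an update affects this distance, which is why long steps are stable.

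**Lemma 9.** *Suppose that $\delta\nu\le1/4$ and $\|(I-UU^*)Y^k\|\le\tau$. Then the following statements hold, where $\mathbb E^k$ denotes expectation given the samples preceding batch $k$.*

*(a) $\langle W^k,\Delta^k\rangle\ge\max\{\|\Delta^k\|_F^2,\ \|W^k\|_F^2/(6\kappa)\}$. In particular, $\|\Delta^k\|_F\le\|W^k\|_F$.*

*(b) $\mathbb E^k\big\|\sum_{t\in\mathcal B_k}\mathcal P(\xi_t)\big\|_F^2\le2\eta\delta\nu\|\Delta^k\|_F^2+\eta s^2$.*

*(c) $\mathbb E^k\|W^{k+1}\|_F^2\le\|W^k\|_F^2-\eta\langle W^k,\Delta^k\rangle+\eta s^2$.*

*Proof.* The matrix $Y'=Y^k-W^k=M+\tau UV^*+\mathcal P^\perp(Y^k)$ satisfies $\mathcal D_\tau(Y')=M$. The first lower bound in (a) is therefore Lemma 5 (a).

For the second, apply (6) to the dilations of $Y^k$ and $Y'$. The eigenvectors of the latter with $|\lambda'_b|\ge\tau+\sigma_r(M)$ span the range of $P$. A divided difference of the scalar soft-thresholding function between such a $\lambda_b'$ and any other real number is at least
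$$\frac{|\lambda_b'|-\tau}{|\lambda_b'|+\tau}\ge\frac1{1+2\kappa}\ge\frac1{3\kappa}.$$
All other divided differences are nonnegative. Since $\mathcal P^\perp(W^k)=0$, we obtain
$$2\langle W^k,\Delta^k\rangle\ge\frac{\|U^*W^k\|_F^2+\|W^kV\|_F^2}{3\kappa}\ge\frac{\|W^k\|_F^2}{3\kappa}.$$

The summands in (b) are conditionally independent and centered. So the left side of (b) is at most
$$m\delta^2p\sum_{i,j}\big((\Delta^k_{ij})^2+\sigma^2\big)\|\mathcal P(e_ie_j^*)\|_F^2,$$
and (18) proves (b).

Finally, we have
$$W^{k+1}=W^k-\eta\mathcal P(\Delta^k)+\sum_{t\in\mathcal B_k}\mathcal P(\xi_t).\tag{19}$$
By (b), it follows that
$$\mathbb E^k\|W^{k+1}\|_F^2\le\|W^k\|_F^2-2\eta\langle W^k,\Delta^k\rangle+\eta(\eta+2\delta\nu)\|\Delta^k\|_F^2+\eta s^2.$$
Part (c) follows from (a) and $\eta+2\delta\nu\le1$. □

For exact data, Theorem 1 is needed only until the error is polynomially small. After that time $Y^k$ hardly moves.

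*Proof of Theorem 2.* Take $K=\lceil100\kappa L/\eta\rceil$, so that $100\kappa L\le T\le101\kappa L$. Then $nN=nTn_1n_2/\delta\le e^{8L}$. If $c'$ is small, Theorem 1 applies with $8L$ in place of $L$. Thus, with probability at least $1-e^{-L}$,
$$\|(I-UU^*)Y^k\|\le\tau/2\qquad\text{for all }k\le K+1.\tag{20}$$

Let $\Omega_k$ be the event that $\|(I-UU^*)Y^j\|\le\tau$ for all $j\le k$, and put $\gamma=1-\eta/(6\kappa)$. By Lemma 9, $\gamma^{-(k-1)}\|W^k\|_F^2\mathbf 1_{\Omega_k}$ is a nonnegative supermartingale. The maximal inequality shows that, with probability at least $1-e^{-L}$,
$$\|\Delta^k\|_F^2\mathbf 1_{\Omega_k}\le4r\tau^2e^L\gamma^{k-1}\qquad\text{for all }k\in\mathbb N.\tag{21}$$

Assume (20) and (21). Then $\Omega_{K+1}$ occurs. If $\Omega_k$ occurs for some $k\ge K+1$, then (1) and $1-\sqrt\gamma\ge\eta/(12\kappa)$ give
$$\|Y^{k+1}-Y^{K+1}\|\le\delta m\sum_{j=K+1}^k\|\Delta^j\|_F\le24\kappa n_1n_2\sqrt r\,\tau\,e^{L/2-T/(12\kappa)}\le6\tau e^{-5L}\le\frac\tau2 .$$
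By (20), $\Omega_{k+1}$ occurs as well. Hence every $\Omega_k$ occurs, and (21) is the stated rate. Moreover, $\sigma_{r+1}(Y^k)\le\|(I-UU^*)Y^k\|\le\tau$, so $\operatorname{rank}X^k\le r$ for all $k$. □

With noise, we sum (19). This writes the tangential error of the average as a martingale plus two boundary terms. The normal error is controlled by Theorem 1 (b).

*Proof of Theorem 3.* Define $\Omega_k$ as in the previous proof, so that $\Omega\subseteq\Omega_k$ for $k\le K+1$. Put $w_k=\mathbb E[\|W^k\|_F^2\mathbf 1_{\Omega_k}]$. By Lemma 9, $w_{k+1}\le(1-\eta/(6\kappa))w_k+\eta s^2$. Hence
$$w_{k+1}\le4r\tau^2e^{-\eta k/(6\kappa)}+6\kappa s^2.\tag{22}$$
Together with Lemma 9 (a), this proves (a).

For (b), put $T'=\eta(K-K_0)=(1-\alpha)T$, so that $T'\ge\max\{T/2,6\kappa\}$. Since $\delta=Tn_1n_2/N\ge4/N$, the assumption on $\alpha T$ gives
$$4r\tau^2e^{-\alpha T/(6\kappa)}\le4r\sigma^2/N\le s^2.$$
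So (22) yields $w_k\le7\kappa s^2$ for $k>K_0$. Summing Lemma 9 (c) and using Lemma 9 (a), we get
$$\eta\sum_{k=K_0+1}^K\mathbb E\big[\|\Delta^k\|_F^2\mathbf 1_{\Omega_k}\big]\le7\kappa s^2+T's^2\le3T's^2.\tag{23}$$

Summing (19) gives the error decomposition
$$T'(\bar X-M)=\sum_{k=K_0+1}^K\sum_{t\in\mathcal B_k}\mathcal P(\xi_t)+\big(W^{K_0+1}-W^{K+1}\big)+\eta\sum_{k=K_0+1}^K\mathcal P^\perp(X^k).\tag{24}$$
We estimate the three terms in the seminorm $|Z|_\Omega=(\mathbb E[\|Z\|_F^2\mathbf 1_\Omega])^{1/2}$.

On $\Omega$, the first term does not change if batch $k$ is multiplied by $\mathbf 1_{\Omega_k}$. The resulting sum is a martingale. By Lemma 9 (b) and (23), the seminorm of the first term is at most $s\sqrt{T'(1+6\delta\nu)}$. The second term has seminorm at most $2s\sqrt{7\kappa}$.

For the third term, let the columns of $\widehat V$ be the right singular vectors of $Y^k$ with singular values above $\tau$. Then $X^k=X^k\widehat V\widehat V^*$. On $\Omega$, Theorem 1 (b) gives
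$$\|\widehat V^*(I-VV^*)\|\le\tau^{-1}\|Y^k(I-VV^*)\|\le\frac1{2T}.$$
Since $(I-UU^*)X^k=(I-UU^*)\Delta^k$, it follows that $\|\mathcal P^\perp(X^k)\|_F\le\|\Delta^k\|_F/(2T)$. By the Cauchy–Schwarz inequality and (23), the third term has seminorm at most $\sqrt3\,T's/(2T)\le s$.

We add these bounds and use $\kappa\ge1$, $\delta\nu\le1/(6T^3)$ and $T'\ge T/2$ to obtain
$$|\bar X-M|_\Omega\le\frac{s}{\sqrt{T'}}\Big(1+3\delta\nu+\frac{2\sqrt{7\kappa}+1}{\sqrt{T'}}\Big)\le\frac s{\sqrt{T'}}\Big(1+10\sqrt{\frac\kappa T}\Big).$$
Finally,
$$\frac{s^2}{T'}=\frac{n_1n_2\,\sigma^2r(n-r)}{(1-\alpha)N},$$
which proves (4). □

## Appendix. Proof of Lemma 4

We use the trace exponential method of [1]. For a $q_1\times q_2$ matrix $B$, let $\widetilde B$ be its symmetric dilation. For $0<\theta\le1/R$ put
$$\Phi(B)=\operatorname{tr}e^{\theta\widetilde B}=|q_1-q_2|+2\sum_{i=1}^{\min\{q_1,q_2\}}\cosh\big(\theta\sigma_i(B)\big).$$
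Multiplication by a contraction does not increase any singular value. Hence $\Phi(B_{t-1}J_t)\le\Phi(B_{t-1})$.

Let $Q_t=\|\mathbb E_{t-1}\widetilde\xi_t^{\,2}\|$, which is the maximum appearing in part (a). Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_{t-1}e^{\theta\widetilde\xi_t}\preceq e^{\theta^2Q_t}I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric $S,S'$ (see [2]). It gives
$$\mathbb E_{t-1}\Phi(B_t)\le e^{\theta^2Q_t}\Phi(B_{t-1}J_t)\le e^{\theta^2Q_t}\Phi(B_{t-1}).$$

Thus $\Phi(B_t)\exp(-\theta^2\sum_{j\le t}Q_j)$ is a nonnegative supermartingale starting from $q_1+q_2$. With probability at least $1-(q_1+q_2)e^{-x}$ it never exceeds $e^x$. On this event, $\Phi(B)\ge e^{\theta\|B\|}$ implies
$$\max_t\|B_t\|\le\theta Q+x/\theta .$$
The choice $\theta=\min\{1/R,\sqrt{x/Q}\}$ proves (a).

For (b), the centered matrices $\xi_t-\mathbb E_{t-1}\xi_t$ have norm at most $R$, and their conditional second moments have norm at most $R\|\mathbb E_{t-1}\xi_t\|$. Part (a) with $J_t=I$ gives
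$$\Big\|\sum_t\xi_t\Big\|\le Q+2\sqrt{RQx}+Rx\le2Q+2Rx .$$
This proves the lemma. □
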